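# On the Mixing Time of Uniform App Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Achara, Acs and Castelluccia estimate the unicity of smartphone apps with a Markov chain that samples sets of $K$ apps from a dataset $D$. Their main theorem bounds its mixing time by $|D|\ln(1/\xi)/H_1^*$, where $H_1^*\le 1$ is the unicity within the largest record. We give a proof by counting. An iteration of the chain is the draw of a numbered lottery ticket, and once the number is known, the iteration simply resamples uniformly among the states holding that number. Both stationarity and fast mixing can be read off from this description, with no detailed balance, residual kernel, coupling or eigenvalues. The proof removes the factor $1/H_1^*$ and gives the exact worst-case distance to uniformity. We also correct a rounding omission in the original statement.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

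## 1. Introduction

A few installed apps are often enough to single out the owner of a smartphone. To measure this risk without favouring popular apps, Achara *et al.* [1] sample uniformly from the sets of $K$ apps that occur in a dataset. They use a Metropolis-Hastings chain, whose stationary distribution they obtain from reversibility. They bound its mixing time by running two coupled copies until both select a set that occurs only in the largest record.

A shorter proof is available, because the chain is an *independence sampler*: its proposal distribution $p$ ignores the current state. For target $\pi$, such a chain converges at rate $1-\varepsilon$, where $\varepsilon=\min_x p(x)/\pi(x)$. This was shown by Liu [5] and by Mengersen and Tweedie [6]. The simplest proof we know in the literature has three stages (see Wang [12] for an exposition, and [3] for a recent use of the scheme):

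1. Write down the transition kernel and obtain stationarity from detailed balance.
2. Bound the kernel from below by $\varepsilon\pi$.
3. Apply Doeblin's argument: split off a residual kernel, then iterate the splitting or couple two chains.

In this paper, we replace these stages with one restatement of the algorithm. Every iteration becomes an averaging over a random set of states. Averaging preserves the uniform distribution, and averaging over all states produces it.

The restatement builds on known ideas. Our tickets are a discrete form of the region under a density, as used in slice sampling [10]. Mira and Tierney [7] compare the independence sampler with an associated slice sampler. The fact that a proposal accepted from every state is an exact sample appears in work on perfect simulation [4, 8, 9], and waiting for such an event is a strong uniform time argument [2]. The closest recent work is by Shin *et al.* [11]. They show that the winner of a "uniform race", given its score, follows the target restricted to a level set. They prove separately that the race has the same output distribution as an independence sampler started from $p$. Here we condition on the level of every iteration of the chain itself, and we have not seen this used to prove stationarity and mixing together.

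**Contributions:**

- We give a self-contained proof of both theorems of [1], using only uniform draws from finite sets.
- We obtain the mixing bound without $1/H_1^*$. This improvement also follows from [5, 6] combined with Inequality (1) below, so our claim concerns the proof and not the rate.
- We read the exact distance to uniformity off the same proof. It shows that the bound of [1] must in general be rounded up.

## 2. Mixing time as a measure of sample quality

A dataset $D$ is a finite list of records, each a finite set of apps. Fix $K\ge1$. Let $U_1,\dots,U_n$ be the records with at least $K$ apps, where $1\le n\le|D|$. Let $\Omega$ be the family of all $K$-element subsets of these records. We write $N=|\Omega|$ and let $\pi$ be the uniform distribution on $\Omega$.

**Definition 1 (Mixing time).** For a Markov chain $\mathcal M$ on $\Omega$ with transition matrix $P$, put
$$
d(t)=\max_{x\in\Omega}\|P^t(x,\cdot)-\pi\|_{tv},
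\qquad
\|\mu-\pi\|_{tv}=\frac12\sum_{y\in\Omega}|\mu(y)-\pi(y)|.
$$
For $0<\xi<1$, the mixing time $\tau_{\mathcal M}(\xi)$ is the least integer $t'\ge0$ such that $d(t)\le\xi$ for all $t\ge t'$.

As in [1], $H_1^*$ denotes the fraction of $K$-element subsets of the largest record that lie in no other record. We use only that $H_1^*\le1$.

## 3. Uniform sampling with lottery tickets

### 3.1 Biased proposals

Choose one of the $n$ records uniformly, and then one of its $K$-element subsets uniformly. The result is $x\in\Omega$ with probability
$$
p(x)=\frac1n\sum_{u:\,x\subseteq U_u}\binom{|U_u|}{K}^{-1}\;\ge\;\frac1{nN}. \tag{1}
$$
The inequality holds because some record contains $x$, and no record has more than $N$ subsets of size $K$.

The chain $\mathcal M$ of [1] draws a candidate $C$ from $p$. It then moves from its current state $S$ to $C$ with probability $\min(1,p(S)/p(C))$, and otherwise stays at $S$. (In [1] the ratio is written with $q=np/K!$, which gives the same value.)

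### 3.2 The chain as a lottery

The probabilities in (1) are rational, so we can write $p(x)=w(x)/Z$ with positive integers $w(x)$ and a common denominator $Z$. Give each state $x$ its own tickets, numbered $1,2,\dots,w(x)$. There are $Z$ tickets in total. They serve only the analysis and need not be implemented.

> **Algorithm 1: One iteration of $\mathcal M$, restated**
>
> 1. Draw one of the $Z$ tickets uniformly at random, with replacement.
> 2. If the current state holds a ticket with the same number, move to the owner of the drawn ticket. Otherwise stay.

The idea is to look at the number on the ticket before looking at its owner. All holders of that number are equally likely to be the owner, and they are exactly the states from which the move is accepted. The proofs are in the appendices.

**Theorem 1.** *For every $K$, the chain $\mathcal M$ is irreducible and aperiodic, and $\pi$ is its only stationary distribution.*

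**Convergence of $\mathcal M$.** The state is uniform as soon as the lottery draws a number that every state holds. By (1), at least a fraction $1/n$ of the tickets carry such a number.

**Theorem 2 (Mixing time of $\mathcal M$).** *For every $K$ and every $t\ge0$, we have $d(t)\le(1-1/n)^t$. Consequently,*
$$
\tau_{\mathcal M}(\xi)\;\le\;\lceil n\ln(1/\xi)\rceil\;\le\;\big\lceil |D|\ln(1/\xi)/H_1^*\big\rceil .
$$
*For $\xi\le e^{-2}$, the same inequalities hold without rounding up.*

The proof in [1] arrives at $d(t)\le(1-H_1^*/n)^t$, which Theorem 2 implies for every $t$. The first bound on $\tau_{\mathcal M}$ also remains finite when $H_1^*=0$, for instance when the largest record appears twice.

## 4. Evaluation of the bound

### 4.1 Tightness

**Theorem 3 (Exact distance).** *Let $\varepsilon=N\min_x p(x)$. Then $d(t)=(1-1/N)(1-\varepsilon)^t$ for every $t\ge0$.*

The worst starting state is one that is proposed least often. The distribution of the chain from such a state was already computed by Wang [12, Remark 1].

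As an example, take $K=1$ and $n$ disjoint records, one with $m$ apps and the others with one app each. Then $N=m+n-1$ and $\varepsilon=(m+n-1)/(nm)$. As $m$ grows, $d(t)$ tends to $(1-1/n)^t$. Hence Theorem 2 gives the best bound on $d(t)$ in terms of $n$ and $t$ alone.

### 4.2 Rounding

The theorem in [1] is printed without a ceiling, and in that form it fails for some $\xi$. In the example above, let $n=2$ and $m=99$. Then $H_1^*=1$ and
$$
d(2)=\frac{99}{100}\left(\frac{49}{99}\right)^2=\frac{2401}{9900}>0.24 .
$$
Thus $\tau_{\mathcal M}(0.24)\ge3$, whereas $|D|\ln(1/0.24)/H_1^*<2.86$. The rounded bound is the one that the argument of [1] establishes.

## 5. Conclusion

Given the ticket numbers, the sampler of [1] is a sequence of averagings. This one fact explains why its stationary distribution is uniform and why $\lceil|D|\ln(1/\xi)\rceil$ iterations suffice. The dataset enters the bound only through Inequality (1), so the guarantee holds for any set-valued data, whatever its unicity.

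## Appendix

### A. Proof of Theorem 1

**The lottery.** In Algorithm 1, the drawn ticket belongs to $C$ with probability $w(C)/Z=p(C)$. Given $C$, its number is uniform on $\{1,\dots,w(C)\}$, so $S$ holds that number with probability $\min(1,w(S)/w(C))=\min(1,p(S)/p(C))$. Hence Algorithm 1 is an iteration of $\mathcal M$.

Now condition on the numbers drawn in all iterations. The owners remain independent, and each is uniform among the holders of its number, since no state holds a number twice. An iteration with number $\ell$ therefore acts as follows:

> *If the current state holds $\ell$, replace it with a fresh uniform holder of $\ell$. Otherwise keep it.*

This replaces the probabilities of the holders of $\ell$ by their average and leaves the other probabilities unchanged. Call a number *common* if every state holds it. Given the numbers, we conclude:

- **(a)** Every iteration maps $\pi$ to $\pi$.
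- **(b)** An iteration with a common number maps every distribution to $\pi$.

Exactly $N\min_x w(x)$ tickets carry a common number. By (1), each draw is therefore common with probability
$$
\varepsilon=N\min_x p(x)\ge 1/n .
$$

*Proof of Theorem 1.* By (a), $\pi$ is stationary. By (b), every transition has probability at least $\varepsilon/N>0$, so $\mathcal M$ is irreducible and aperiodic. Equation (2) below, which does not use uniqueness, shows that any stationary distribution $\sigma$ satisfies $\sigma=\sigma P^t\to\pi$. Hence $\sigma=\pi$. ∎

### B. Proof of Theorem 2

*Proof.* Start at any state $x$. Given any sequence of $t$ numbers that includes a common one, the final state is uniform by (b) and (a). The probability of drawing no common number is $(1-\varepsilon)^t$. Let $\nu$ be the distribution of the final state given this event (arbitrary if the event has probability zero). Then
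$$
P^t(x,\cdot)-\pi=(1-\varepsilon)^t\,(\nu-\pi). \tag{2}
$$
Therefore $d(t)\le(1-\varepsilon)^t\le(1-1/n)^t\le e^{-t/n}$, which is at most $\xi$ whenever $t\ge n\ln(1/\xi)$. Since $n\le|D|$ and $H_1^*\le1$, both rounded bounds follow.

It remains to drop the rounding when $\lambda=\ln(1/\xi)\ge2$. If $n=1$, then $d(t)=0$ for all $t\ge1$, which suffices. If $n\ge2$, then
$$
-\ln\Big(1-\frac1n\Big)=\sum_{k\ge1}\frac1{k\,n^k}\ge\sum_{k\ge1}\frac1{2^{k-1}n^k}=\frac1{n-1/2}.
$$
Every $t\ge\lfloor n\lambda\rfloor$ satisfies $t>n\lambda-1\ge(n-1/2)\lambda$, so $d(t)\le e^{-\lambda}=\xi$. ∎

### C. Proof of Theorem 3

*Proof.* A point mass is at distance $1-1/N$ from $\pi$. By convexity, every distribution $\nu$ is at distance at most $1-1/N$, so (2) gives the upper bound. For equality, start at a state $x$ with the fewest tickets. It holds only common numbers, so the chain stays at $x$ until a common number is drawn. Thus $\nu$ in (2) is the point mass at $x$. ∎
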